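# Complete Data-Driven Adjustment for Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjustment can sometimes be justified by conditional in/dependencies alone, without a causal graph. For one treatment and pre-treatment covariates, existing rules do this whenever it is possible. For multiple treatments, existing rules are only sufficient. We give a rule that is necessary and sufficient. It allows hidden confounding and a known, partly known, or unknown order of the treatments. When the rule applies, it returns an adjustment formula, and c-equivalence then yields every adjustment set. When it does not, the in/dependencies justify no identification formula of any kind. We also show that no complete rule for two treatments can use a bounded number of tests.

## 1 Introduction

Covariate adjustment removes confounding bias only if the covariates are well chosen. Graphical criteria settle this choice when a causal graph, or its Markov equivalence class, is available [16, 21]. A second line of research asks when a list of in/dependencies can replace the graph.

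Entner, Hoyer, and Spirtes (EHS) [5] answer this question for one treatment and pre-treatment covariates. Their first rule finds an adjustment set, their second detects the absence of an effect, and together the two are complete. Later work makes the search local [11], admits post-treatment covariates [12], or admits cycles [6].

LaPlante, Triantafillou, and Perković (LTP) [9] extend the first rule to multiple treatments. Their main results, R1 Build and R1 Combine, are sufficient conditions for an adjustment set. LTP show that both can miss an identifiable effect, and they note that neither can detect the absence of an effect. To our knowledge, no complete rule is known for more than one treatment.

Learning a graph first does not close this gap. The complete criteria for partial ancestral graphs [8, 16] do not use a causal ordering, and the ordering can change the answer (Example 3). Completeness of causal discovery with an ordering is known when there is no confounding between tiers [2], and Bang and Didelez [3] list the general case as open. For arbitrary knowledge of edge marks, complete orientation is NP-hard [26].

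Our main contribution is a sound and complete rule in the setting of LTP (Theorem 5). It rests on the observation that a treatment does not need a witness variable of its own: it can borrow one through a chain of hidden common causes. The rule covers every case of R1 Build and R1 Combine, and it detects the absence of an effect (Corollary 6). We then characterize all adjustment sets (Theorem 7) and bound the number of tests involved (Theorem 8).

Section 2 fixes the setting, and Section 3 reviews the existing rules. Section 4 presents our rule, Section 5 counts its tests, and Section 6 discusses its limitations. Full proofs are in the supplement.

## 2 Preliminaries

We use the standard notions of paths, colliders, ancestors, d-separation, and interventions [14]. Every node is its own ancestor.

**Causal Models.** The observed variables are $\mathbf O=\mathbf W\cup\mathbf X\cup\{Y\}$, with covariates $\mathbf W$, treatments $\mathbf X=\{X_1,\dots,X_k\}$, and outcome $Y$. Let $p=|\mathbf O|$. The causal model induces a directed acyclic graph (DAG) over $\mathbf O$ and any number of unobserved variables. Its density $f$ is positive and faithful, so that independence among observed variables coincides with d-separation. In examples, $A\leftrightarrow B$ denotes an unobserved common parent.

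**Conditioning Convention.** Variables to the left of the bar are deleted from the conditioning set. Thus $A\perp B\mid\mathbf S$ means that $A$ and $B$ are independent given $\mathbf S\setminus\{A,B\}$.

**Expert Knowledge.** A set $\mathbf E\subseteq\mathbf O$ is *ancestral* if it contains all observed ancestors of its members. Expert knowledge is a family $\mathcal K$ of sets known to be ancestral. We require only that $\mathcal K$ contains $\mathbf W$ and $\mathbf W\cup\mathbf X$, which is the ordering $\mathbf W<\mathbf X<Y$ of LTP. A finer ordering is encoded by its initial segments. Knowledge of the non-descendants of $X_i$ is encoded by including that set.

**Compatible DAGs.** A DAG over $\mathbf O$ and any unobserved variables is *compatible* if its d-separations among $\mathbf O$ are exactly the observed independencies and every set in $\mathcal K$ is ancestral in it.

**Adjustment Sets.** For $\mathbf X'\subseteq\mathbf X$, a set $\mathbf Z\subseteq\mathbf W$ is an *adjustment set* relative to $(\mathbf X',Y)$ in a DAG if $f(y\mid do(\mathbf x'))=\int f(y\mid\mathbf x',\mathbf z)f(\mathbf z)\,d\mathbf z$ in every model on that DAG.

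**Direct Treatments.** A treatment is *direct* if it has a directed path to $Y$ that avoids the other treatments.

## 3 Insights from Existing Work

### 3.1 The Existing Rules

We state the two rules of LTP together. For $k=1$, their conditions are those of the first rule of EHS.

**Theorem 1 (R1 Build, R1 Combine; Theorems 5 and 7 of [9]).** *Suppose that for each $i$ there are $W_i\in\mathbf W$ and a set $\mathbf T_i\not\ni W_i$ with*
$$W_i\not\perp Y\mid\mathbf T_i\qquad\text{and}\qquad W_i\perp Y\mid\mathbf T_i\cup\{X_i\}.$$
*Then an adjustment set relative to $(\mathbf X,Y)$ exists in either of these cases.*

- *(Build) $X_1<\dots<X_k$, and $\mathbf T_i=\mathbf Z\cup\{X_1,\dots,X_{i-1}\}$ for a single $\mathbf Z\subseteq\mathbf W$. The adjustment set is $\mathbf Z$.*
- *(Combine) Each $\mathbf T_i$ consists of non-descendants of $X_i$ in $\mathbf W\cup\mathbf X$. The adjustment set is obtained by pooling the covariates of minimal adjustment sets inside the $\mathbf T_i$.*

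Following [23], we call $W_i$ a *witness*.

### 3.2 Two Obstacles

**Example 1 (Limitations of the Existing Rules).** This is Example 10 of LTP. Take the DAG with
$$V_3\to X_1\to X_2,\quad V_3\to X_2,\quad V_1\to X_1,\quad V_2\to X_2,$$
in which $V_1,V_2,X_1,X_2$ are the parents of $Y$. The set $\{V_1,V_2\}$ is an adjustment set. But the only possible witness is $V_3$, and separating it from $Y$ requires conditioning on $X_2$, a descendant of $X_1$. Neither rule applies.

One might therefore allow descendants of $X_i$ in $\mathbf T_i$. This is unsound.

**Example 2 (Limitations of Naive Conditioning).** Let $\mathbf W=\{N\}$, and consider two graphs that both contain $N\to X_2\to Y\leftarrow X_1$. The first also has $X_1\leftrightarrow X_2$. The second instead has $X_1\to X_2$ and $X_1\leftrightarrow Y$.

The graphs have the same in/dependencies, including $N\not\perp Y\mid X_2$ and $N\perp Y\mid X_1,X_2$. So $N$ looks like a witness for $X_1$ in both. Yet in the second graph, $X_1$ is confounded with $Y$.

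A complete rule must therefore condition on later treatments while verifying separately that the witness is connected *into* the treatment.

## 4 A Complete Rule

### 4.1 Initial Sets

We first enlarge the supply of sets known to be ancestral. The statement $C\nrightarrow B$ will mean that $C$ is excluded as a direct cause of $B$.

**Definition 2 (Initial Set).** A set $\mathbf E\subseteq\mathbf O$ is *initial* if $C\nrightarrow B$ for all $B\in\mathbf E$ and $C\in\mathbf O\setminus\mathbf E$. Here $\nrightarrow$ is the smallest relation such that $C\nrightarrow B$ in each of the following cases.

- (E1) Some set in $\mathcal K$ contains $B$ but not $C$.
- (E2) $B\perp C\mid\mathbf R$ for some $\mathbf R$.
- (E3) $A\perp A'\mid\mathbf R$ and $A\not\perp A'\mid\mathbf R\cup\{C\}$, where $B\in\mathbf R\cup\{A,A'\}$.
- (E4) $A\perp C\mid\mathbf R$ and $A\not\perp C\mid\mathbf R\setminus\{B'\}$ for all $B'\in\mathbf R$, where $B\in\mathbf R\subseteq\mathbf O\setminus\{A,C\}$ and some initial set contains $A$ but not $B$.

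The sets in $\mathcal K$ are initial, as are $\emptyset$ and $\mathbf O$. Unions and intersections of initial sets are initial.

These patterns are not new. (E3) and (E4) use the minimal dependencies and independencies studied by Claassen and Heskes [4], and (E4) plays the role of Meek's first rule [13]. Initial sets resemble the prefix sets used in [19] for models without hidden variables.

**Lemma 3 (Initial Sets Are Ancestral).** *Every initial set is ancestral in every compatible DAG.*

**Proof.** We show, by induction on the derivation, that $C\nrightarrow B$ rules out a directed path from $C$ to $B$ whose interior is unobserved. This is clear for (E1) and (E2). For (E3), Lemma 9(b) in Supp. A shows that $C$ is not an ancestor of $B$. For (E4), Lemma 9(c) shows that $B$ is an ancestor of $A$ or $C$. By induction it is not an ancestor of $A$. So it is an ancestor of $C$, and acyclicity gives the claim. ∎

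### 4.2 Chaining Treatments to a Witness

**Definition 4 (Chain).** A *chain* in $\mathbf S$ from $N$ to a treatment $X$ is a sequence of nonempty sets $\mathbf K_0,\dots,\mathbf K_r$, with $r\ge0$, $\mathbf K_0=\{N\}$, and $X\in\mathbf K_r$. It comes with initial sets $\mathbf F_1,\dots,\mathbf F_r\subseteq\mathbf S\setminus\{Y\}$ such that for $1\le j\le r$:

- (C1) $\mathbf K_{j-1}$ and $\mathbf K_j$ are disjoint subsets of $\mathbf F_j$.
- (C2) $\mathbf F_j\setminus\mathbf K_j$ is initial. If $j\ge2$, so is $\mathbf F_j\setminus\mathbf K_{j-1}$.
- (C3) If $j<r$, then $A\not\perp B\mid\mathbf F_j$ for all $A\in\mathbf K_{j-1}$ and $B\in\mathbf K_j$.
- (C4) If $j=r$, then $A\not\perp X\mid\mathbf F_r\setminus\mathbf Q$ for all $A\in\mathbf K_{r-1}$ and $\mathbf Q\subseteq\mathbf K_r\setminus\{X\}$.

A chain with $r=0$ just says that $N=X$. Longer chains are a testable counterpart of the collider paths in Zhang's definition of a visible edge [27].

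**Theorem 5 (R1 Chain).** *Say that an initial set $\mathbf S\ni Y$ **clears** a treatment $X$ if*

- *(i) $X\notin\mathbf S$, or*
- *(ii) $N\perp Y\mid\mathbf S$ for some $N\in\mathbf S\setminus\{Y\}$ that has a chain to $X$ in $\mathbf S$.*

*(a) Suppose each $X_i$ is cleared by some $\mathbf S_i$. Define*
$$\mathbf S=\bigcap_{i=1}^k\mathbf S_i,\qquad \mathbf Z_0=\mathbf S\cap\mathbf W,\qquad \mathbf X^*=\{X\in\mathbf S\cap\mathbf X: X\not\perp Y\mid\mathbf S\}.$$
*In every compatible DAG, $\mathbf X^*$ is the set of direct treatments, $\mathbf Z_0$ is an adjustment set relative to both $(\mathbf S\cap\mathbf X,Y)$ and $(\mathbf X^*,Y)$, and*
$$f(y\mid do(\mathbf x))=\int f(y\mid\mathbf x^*,\mathbf z_0)f(\mathbf z_0)\,d\mathbf z_0 .$$

*(b) Suppose some treatment is cleared by no initial set. Then there are two linear Gaussian models on one compatible DAG that disagree on $E[Y\mid do(\mathbf x)]$ but have the same observed density. This density has exactly the given in/dependencies.*

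In case (a), we say that R1 Chain *applies*. If every treatment is an ancestor of $Y$, as under Theorem 1, then $\mathbf X\subseteq\mathbf S$, and $\mathbf Z_0$ is an adjustment set relative to $(\mathbf X,Y)$.

**Proof Sketch.** Supp. B has the details. The first link of a chain gives a collider path out of $N$, and each later link gives a path of hidden common causes. A further such path from $X$ to $Y$ would contradict $N\perp Y\mid\mathbf S$. This gives (a).

For (b), the initial sets partition the variables into partially ordered blocks. We use the blocks to build a compatible graph with few arrowheads, and we add a hidden common cause of $X$ and $Y$. If this addition destroys an independence, then a shortest offending path is a chain that clears $X$. ∎

**Example 3 (Adjustment via R1 Chain).** Return to Example 1, knowing only $\mathbf W<\mathbf X<Y$. Take $\mathbf S=\mathbf O$, $N=V_3$, and the chain $\{V_3\},\mathbf X$ with $\mathbf F_1=\mathbf W\cup\mathbf X$. We test $V_3\perp Y\mid\mathbf O$. For each $i$, we test $V_3\not\perp X_i\mid V_1,V_2$, with and without the other treatment in the conditioning set. These five tests show that $\mathbf W$ is an adjustment set.

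Next take the first graph of Example 2. By (E3), $\{N,X_1\}$ is initial. If we know $X_2<X_1$, then $\{N,X_2\}$ is initial too. The chains $\{N\},\{X_2\}$ and $\{N\},\{X_2\},\{X_1\}$, with all $\mathbf F_j=\{N,X_1,X_2\}$, then clear both treatments. Without this knowledge, the second graph is compatible and $X_1$ cannot be cleared.

**Example 4 (Borrowing a Witness).** Let $n\ge2$, $\mathbf C=\{C_1,\dots,C_n\}$, and $\mathbf W=\{N,M\}\cup\mathbf C$. Suppose we know $\mathbf W<X_1<X_2<Y$. The graph has edges
$$N\to X_2\leftarrow X_1,\qquad X_1\leftrightarrow C_j\leftrightarrow X_2,\qquad M\to C_j,\qquad C_j\to C_l\ \ (j<l),$$
and every other observed variable except $N$ is a parent of $Y$. Neither rule of Theorem 1 applies.

We have $M\perp X_1\mid N,X_2$, and conditioning on any $C_j$ destroys this independence. So $\{M,N,X_1,X_2\}$ is initial. Take $\mathbf S=\mathbf O$ and note that $N\perp Y\mid\mathbf O$. The chain $\{N\},\{X_2\},\mathbf C,\{X_1\}$, with $\mathbf F_1=\mathbf F_2=\mathbf W\cup\mathbf X$ and $\mathbf F_3=\mathbf W\cup\{X_1\}$, clears $X_1$. Its first link clears $X_2$. Thus $\mathbf W$ is an adjustment set.

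**Corollary 6 (Existing Rules and Absent Effects).**

*(a) If R1 Build or R1 Combine applies, and the knowledge it uses is included in $\mathcal K$, then R1 Chain applies.*

*(b) R1 Chain applies with $\mathbf X^*=\emptyset$ if and only if no compatible DAG has a directed path from $\mathbf X$ to $Y$.*

Part (b) is the multiple-treatment counterpart of the second rule of EHS, which LTP propose as future work.

### 4.3 C-Equivalence and All Adjustment Sets

LTP use the c-equivalence conditions of Pearl and Paz [15] to find further adjustment sets. Similar tests are commonly used to discard covariates (see [7] and Lemma 8 of [9]). We show that applying them to one covariate at a time finds every adjustment set.

Suppose R1 Chain applies. For $\mathbf Z\subseteq\mathbf W$ and $A\in\mathbf W\setminus\mathbf Z$, call $\mathbf Z$ and $\mathbf Z\cup\{A\}$ *neighbors* if
$$A\perp\mathbf X^*\mid\mathbf Z\qquad\text{or}\qquad A\perp Y\mid\mathbf Z\cup\mathbf X^*.$$
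An independence involving the empty set holds by convention.

**Theorem 7 (All Adjustment Sets).** *Suppose R1 Chain applies. For $\mathbf Z\subseteq\mathbf W$, the following are equivalent.*

- *(i) $\mathbf Z$ is an adjustment set relative to $(\mathbf X,Y)$ in the true DAG.*
- *(ii) The same holds in every compatible DAG.*
- *(iii) A sequence of neighbors joins $\mathbf Z$ to $\mathbf Z_0$, and $\mathbf X\setminus\mathbf X^*\perp Y\mid\mathbf Z\cup\mathbf X^*$.*

*Condition (iii) can be decided with $O(p^2)$ tests. If R1 Chain does not apply, then no set satisfies (ii).*

**Proof Sketch.** Supp. C shows that neighbors are both valid or both invalid. From any valid set, we can delete the non-ancestors of $Y$ and then add the missing ancestors, moving only between neighbors. So all valid sets are joined to a common set. ∎

## 5 Number of Tests

R1 Build has $2k$ conditions, however many covariates there are. Our rule may need more, and the next result shows that some growth is unavoidable. Let $w$ be the size of a largest set of treatments that no member of $\mathcal K$ splits. Thus $w=1$ when the order of the treatments is known.

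**Theorem 8 (Number of Tests).**

*(a) If R1 Chain applies, then some list of at most $p^3+kp\,2^{w-1}$ in/dependencies verifies this and determines $\mathbf X^*$.*

*(b) In Example 4, take any list of fewer than $n$ true in/dependencies, between variables or sets of variables. Then some DAG respects $\mathbf W<X_1<X_2<Y$, satisfies the whole list, and does not identify the effect.*

**Proof Sketch.** For (a), we count the statements used in the proof of Theorem 5. For (b), we order $\mathbf C$ at random and attach its members alternately to $X_1$ and $X_2$. This breaks the chain, but it changes any fixed statement with probability at most $1/n$. Supp. D gives both arguments. ∎

Hence no sound rule whose number of conditions depends only on $k$ can be complete, even for two ordered treatments. For one treatment, two conditions suffice [5].

## 6 Discussion

R1 Chain determines exactly when in/dependencies and ancestral knowledge identify a joint effect in the setting of LTP. Whenever they identify it by any formula, they identify it by adjustment, once the treatments that are not direct have been dropped.

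We note three limitations. First, the results assume correct test outcomes, and we have not studied finite samples. Soundness does depend only on the statements that a researcher actually invokes, so errors in unrelated tests do not affect it.

Second, Theorem 8(a) bounds the length of a justification. It does not bound the search for one, which may range over exponentially many conditioning sets.

Third, completeness is relative to in/dependencies. Other constraints on the density, or parametric assumptions, may identify more. Allowing covariates that are affected by treatment is a natural next step.

## References

1. R. A. Ali, T. S. Richardson, P. Spirtes. Markov equivalence for ancestral graphs. *Ann. Statist.*, 2009.
2. B. Andrews, P. Spirtes, G. F. Cooper. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.
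3. C. W. Bang, V. Didelez. Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526, 2025.
4. T. Claassen, T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.
5. D. Entner, P. Hoyer, P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.
6. A. L. Garcez Vicente, G. van Seeventer, S. Salehkaleybar. Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385, 2026.
7. F. R. Guo, A. R. Lundborg, Q. Zhao. Confounder selection: objectives and approaches. arXiv:2208.13871, 2022.
8. A. Jaber, J. Zhang, E. Bareinboim. Causal identification under Markov equivalence: completeness results. *ICML*, 2019.
9. S. LaPlante, S. Triantafillou, E. Perković. Data-driven adjustment for multiple treatments. arXiv:2503.08971, 2025.
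10. S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.
11. Z. Li, X. Guo, F. Xie, Y. Zeng, H. Zhang, Z. Geng. Local learning for covariate selection in nonparametric causal effect estimation with latent variables. arXiv:2411.16315, 2024.
12. Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.
13. C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
14. J. Pearl. *Causality*, 2nd ed. Cambridge University Press, 2009.
15. J. Pearl, A. Paz. Confounding equivalence in causal inference. *J. Causal Inference*, 2014.
16. E. Perković, J. Textor, M. Kalisch, M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 2018.
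17. T. S. Richardson, R. J. Evans, J. M. Robins, I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023.
18. T. Richardson, P. Spirtes. Ancestral graph Markov models. *Ann. Statist.*, 2002.
19. K. Shiragur, J. Zhang, C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.
20. I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
21. I. Shpitser, T. VanderWeele, J. M. Robins. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010.
22. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
23. R. Silva, R. Evans. Causal inference through a witness protection program. *JMLR*, 2016.
24. P. Spirtes, T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1997.
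25. R. E. Tarjan, M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.*, 1984.
26. T.-Z. Wang, Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.
27. J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 2008.
28. J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.*, 2008.

---

# Supplement

## A Further Preliminaries

**Latent Projections.** Fix a DAG and $\mathbf T\subseteq\mathbf O$. The *latent projection* $\mathcal G(\mathbf T)$ is a mixed graph on $\mathbf T$. It has $A\to B$ if the DAG has a directed path from $A$ to $B$ with no interior node in $\mathbf T$. It has $A\leftrightarrow B$ if the DAG has a collider-free path into both $A$ and $B$ with no interior node in $\mathbf T$. We write $\mathcal G=\mathcal G(\mathbf O)$, and $\mathcal G[\mathbf T]$ for the subgraph of $\mathcal G$ induced by $\mathbf T$. The symbol $A\mathrel{*\!\!\to}B$ stands for $A\to B$ or $A\leftrightarrow B$.

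We use the following standard properties [17]. Projection preserves ancestry, turns d-separation into m-separation, and can be performed one node at a time. If $\mathbf E$ is ancestral, then $\mathcal G(\mathbf E)=\mathcal G[\mathbf E]$. Every acyclic mixed graph is the projection of a DAG. We call $\mathcal G$ compatible when its DAG is.

**Collider Paths and Districts.** A *collider path* is a path whose interior nodes are all colliders. A single edge qualifies. The *district* of a node is its connected component under bi-directed edges.

**MAGs.** Write $A\sim B$ if no subset of $\mathbf O\setminus\{A,B\}$ separates $A$ and $B$. Otherwise call them *separable*. The maximal ancestral graph (MAG) of $\mathcal G$ joins the pairs $A\sim B$, with an arrowhead at $A$ exactly when $A$ is not an ancestor of $B$. It has the same separations as $\mathcal G$ [18].

**Lemma 9 (Standard Facts).**

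- *(a) If $\mathbf A,\mathbf B,\mathbf R$ partition $\mathbf T$, then $\mathbf A\perp\mathbf B\mid\mathbf R$ if and only if $\mathcal G(\mathbf T)$ has no collider path from $\mathbf A$ to $\mathbf B$ with interior in $\mathbf R$.*
- *(b) If $A\perp B\mid\mathbf R$ and $C\in\operatorname{An}(\mathbf R\cup\{A,B\})$, then $A\perp B\mid\mathbf R\cup\{C\}$.*
- *(c) If $A\perp B\mid\mathbf R$ and $A\not\perp B\mid\mathbf R\setminus\{C\}$ for all $C\in\mathbf R$, then $\mathbf R\subseteq\operatorname{An}(\{A,B\})$.*
- *(d) If $A\sim B\sim C$ and $A\perp C\mid\mathbf R$, then $B\in\mathbf R$ if and only if $B\in\operatorname{An}(\{A,C\})$.*
- *(e) Two acyclic mixed graphs on $\mathbf O$ have the same separations if every pair of nodes is either inseparable in both or separated in both by a common set.*

**Proof.** (a) A shortest open path from $\mathbf A$ to $\mathbf B$ has its interior in $\mathbf R$, so it is a collider path. Conversely, any such collider path is open.

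(b) By [10], $A\perp B\mid\mathbf R$ holds exactly when $\mathbf R$ separates $A$ and $B$ in the moral graph of $\operatorname{An}(\mathbf R\cup\{A,B\})$. Adding $C$ leaves this graph unchanged.

(c) Otherwise, take the last node $C$ of $\mathbf R\setminus\operatorname{An}(\{A,B\})$ in a topological order. The moral graph for $\mathbf R\setminus\{C\}$ is a subgraph of the one for $\mathbf R$, and it omits $C$. So $\mathbf R\setminus\{C\}$ still separates, a contradiction.

(d) The path $\langle A,B,C\rangle$ in the MAG is blocked by $\mathbf R$. The node $B$ is a non-collider on it exactly when $B\in\operatorname{An}(\{A,C\})$.

(e) Two MAGs with the same adjacencies have the same separations if they agree on the collider status of each unshielded triple, and of the discriminated node on each path that is discriminating in both [24]. In either case, given any set that separates the endpoints, the node is a non-collider exactly when it lies in that set [1]. The common separating sets therefore force agreement. ∎

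## B Proofs for Section 4.2: R1 Chain

Fix a compatible $\mathcal G$. Call $\mathbf T\subseteq\mathbf W\cup\mathbf X$ *clean* if the district of $Y$ in $\mathcal G(\mathbf T\cup\{Y\})$ contains no treatment. In every projection, $Y$ has no children and no treatment is a parent of a covariate. The direct treatments are the treatments that are parents of $Y$ in $\mathcal G$.

### B.1 Main Results

**Proof of Theorem 5.** (a) The set $\mathbf S$ is ancestral, so it contains the set $\mathbf P$ of direct treatments. If $X_i\in\mathbf S$, then $\mathbf S_i$ clears $X_i$ through (ii). By Lemma 11, $X_i$ is outside the district of $Y$ in $\mathcal G[\mathbf S_i]$, and hence in its subgraph $\mathcal G[\mathbf S]=\mathcal G(\mathbf S)$. Thus $\mathbf S\setminus\{Y\}$ is clean.

By Lemma 10(c), $\mathbf X^*=\mathbf P$ and $\mathbf Z_0\cup\mathbf X^*$ is clean. Lemma 10(a) gives both adjustment claims. Finally, every directed path from $\mathbf X$ to $Y$ meets $\mathbf P$. So the truncated factorization gives $f(y\mid do(\mathbf x))=f(y\mid do(\mathbf x^*))$.

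(b) If $X$ is not cleared, Lemma 13 supplies a compatible DAG as in its case (b). Choose a faithful linear Gaussian model on this DAG, which generic parameters provide [22]. Write the equations of $X$ and $Y$ as
$$X=\ell_X+e_X,\qquad Y=\beta X+\ell_Y+e_Y .$$
Here $\ell_X$ and $\ell_Y$ are linear in the parents other than $X$ and $U$. The terms $e_X$ and $e_Y$ collect $U$ and the respective noise. The pair $(e_X,e_Y)$ is nondegenerate normal and independent of all other noise terms. For $t\ne0$,
$$Y=(\beta+t)X+(\ell_Y-t\ell_X)+(e_Y-te_X).$$

Every parent of $X$ is a parent of $Y$. Also, any nondegenerate bivariate normal law can be generated by one common parent and two independent noise terms of positive variance. Applying this to $(e_X,e_Y-te_X)$ gives a second model on the same DAG with the same observed density.

Every directed path from $X$ to $Y$, other than the edge $X\to Y$, meets another treatment. So the slope of $E[Y\mid do(\mathbf x)]$ in the value of $X$ is $\beta$ in the first model and $\beta+t$ in the second. ∎

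**Proof of Corollary 6.** (a) The hypotheses of Theorem 1 hold in every compatible DAG, so each such DAG has an adjustment set. This rules out the conclusion of Theorem 5(b).

(b) Suppose R1 Chain applies. Then $\mathbf X^*$ is the set of direct treatments in every compatible DAG, and this set is empty exactly when there is no directed path from $\mathbf X$ to $Y$. If R1 Chain does not apply, Lemma 13 gives a compatible DAG with an edge $X\to Y$. ∎

### B.2 Supporting Results

**Lemma 10 (Clean Sets).** *Let $\mathbf T\subseteq\mathbf W\cup\mathbf X$, $\mathbf Z=\mathbf T\cap\mathbf W$, and $\mathbf X'=\mathbf T\cap\mathbf X$.*

- *(a) $\mathbf Z$ is an adjustment set relative to $(\mathbf X',Y)$ if and only if $\mathbf T$ is clean.*
- *(b) Let $A\in\mathbf T$. Suppose $A\perp Y\mid\mathbf T$, or suppose $A\in\mathbf Z$ and $A\perp\mathbf X'\mid\mathbf Z$. Then $\mathbf T$ is clean if and only if $\mathbf T\setminus\{A\}$ is clean.*
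- *(c) Suppose $\mathbf T$ is clean and contains the set $\mathbf P$ of direct treatments. Then $\mathbf P=\{X\in\mathbf X':X\not\perp Y\mid\mathbf T\}$. Moreover, $\mathbf X'\setminus\mathbf P\perp Y\mid\mathbf Z\cup\mathbf P$, and $\mathbf Z\cup\mathbf P$ is clean.*

**Proof.** Let $\mathcal H=\mathcal G(\mathbf T\cup\{Y\})$. Call a bi-directed path from a treatment to $Y$ *confounding* if its interior consists of covariates. Then $\mathbf T$ is clean exactly when $\mathcal H$ has no confounding path.

(a) The set $\mathbf Z$ contains no descendant of $\mathbf X'$. By the adjustment criterion [16, 21], it is therefore an adjustment set exactly when it blocks every non-causal path from $\mathbf X'$ to $Y$ that has only its first node in $\mathbf X'$.

Such a path is always blocked if it starts with an edge out of $\mathbf X'$, because its first collider descends from $\mathbf X'$. So the criterion says that $\mathbf Z$ separates $\mathbf X'$ from $Y$ once the edges out of $\mathbf X'$ are deleted. The projection of that DAG is $\mathcal H$ without the edges out of $\mathbf X'$. There, neither $\mathbf X'$ nor $Y$ has children. So the collider paths of Lemma 9(a) are exactly the confounding paths.

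(b) Projecting out $A$ keeps all bi-directed edges not incident to $A$. The only bi-directed edges it creates are $B\leftrightarrow B'$ with $A\to B$ and $A\mathrel{*\!\!\to}B'$ in $\mathcal H$.

Suppose $A\perp Y\mid\mathbf T$, so that $\mathcal H$ has no collider path from $A$ to $Y$. A confounding path in $\mathcal H$ then avoids $A$, and it survives the projection. Conversely, a confounding path in the projection uses no new edge. Otherwise, the new edge closest to $Y$ would yield a collider path from $A$ to $Y$ in $\mathcal H$.

Under the second hypothesis, $\mathcal H$ has no collider path from $A$ to $\mathbf X'$ with interior in $\mathbf Z$. The same argument applies from the treatment end of the path.

(c) Consider a collider path in $\mathcal H$ from a treatment $X$ to $Y$. Its interior nodes lie in the district of $Y$, so they are covariates. Since $X$ is not a parent of a covariate, the path is either bi-directed or the single edge $X\to Y$. The first option is impossible because $\mathbf T$ is clean.

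The edge $X\to Y$ is in $\mathcal H$ exactly when $X\in\mathbf P$. Indeed, the last treatment on any directed path from $X$ to $Y$ lies in $\mathbf P\subseteq\mathbf T$. Lemma 9(a) now gives the first two claims. For the third, use (b) to delete the members of $\mathbf X'\setminus\mathbf P$ one at a time. ∎

**Lemma 11 (Chains Exclude Confounding).** *If $\mathbf S$ clears $X$ through (ii), then $X$ is not in the district of $Y$ in $\mathcal G[\mathbf S]$.*

**Proof.** Let $\Delta$ be the district of $X$ in $\mathcal G[\mathbf S]$. We show that $N$ lies in $\Delta$ or has a child in $\Delta$. If $Y\in\Delta$, this gives a collider path from $N$ to $Y$, contradicting $N\perp Y\mid\mathbf S$.

The claim is trivial for $r=0$, so let $r\ge1$. Put $V_0=N$ and $V_r=X$. For $0<j<r$, choose $V_j\in\mathbf K_j$ with no child in $\mathbf K_j$.

Let $\mathbf Q$ be the set of descendants of $X$ in $\mathbf F_r$ other than $X$. Since $\mathbf F_r\setminus\mathbf K_r$ is ancestral, $\mathbf Q\subseteq\mathbf K_r\setminus\{X\}$. Put $\mathbf F'_r=\mathbf F_r\setminus\mathbf Q$, and $\mathbf F'_j=\mathbf F_j$ for $j<r$. Each $\mathbf F'_j$ is ancestral and contains $V_{j-1}$ and $V_j$.

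By (C2) and these choices, $V_j$ has no child in $\mathbf F'_j$. For $j\ge2$, neither does $V_{j-1}$. By (C3), (C4), and Lemma 9(a), $\mathcal G[\mathbf F'_j]$ has a collider path from $V_{j-1}$ to $V_j$. This path is into $V_j$. For $j\ge2$ it is also into $V_{j-1}$, so it is bi-directed.

Thus $V_1,\dots,V_r\in\Delta$. The path for $j=1$ then shows that $N$ lies in $\Delta$ or has a child in $\Delta$. ∎

For completeness we need some structure. Let $I(\cdot)$ be the smallest initial set containing its arguments, so that $I(A,B)=I(A)\cup I(B)$. Write $A\preceq B$ if $A\in I(B)$. This is a preorder, and we call its equivalence classes *blocks*. We record three facts.

- By Lemma 3, if $A$ is an ancestor of $B$, then $A\preceq B$.
- Each block is contained in $\mathbf W$, in $\mathbf X$, or in $\{Y\}$.
- For a block $\mathbf K$, the set $I(\mathbf K)\setminus\mathbf K$ is initial. It is the union of the sets $I(V)$ over its members $V$.

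The next two lemmas adapt ideas of Zhang to these blocks: orienting chordal components [28], and confounding an invisible edge [27].

**Lemma 12 (Blocks).** *Let $\mathbf K$ be a block.*

- *(a) If $A$ and $B$ are separable, then $A\perp B\mid I(A,B)$.*
- *(b) If $I(A)\cap\mathbf K=\emptyset$, then $A\sim B$ holds for all $B\in\mathbf K$ or for none.*
- *(c) The undirected graph that $\sim$ defines on $\mathbf K$ is chordal.*

**Proof.** (a) Let $\mathbf R$ be an inclusion-maximal separating set. By (E3), $\mathbf E=\mathbf R\cup\{A,B\}$ is initial, so $I(A,B)\subseteq\mathbf E$. Both sets are ancestral. Since $\mathcal G[\mathbf E]$ has no collider path between $A$ and $B$, neither does $\mathcal G[I(A,B)]$.

(b) Let $\mathbf L=\{B\in\mathbf K:A\sim B\}$, and suppose $\emptyset\ne\mathbf L\ne\mathbf K$. Take $B\in\mathbf L$ and $C\in\mathbf K\setminus\mathbf L$. We claim that $C\nrightarrow B$.

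If $B$ and $C$ are separable, this is (E2). Otherwise $A\sim B\sim C$. By (a), $A\perp C\mid I(A,C)$, and this set contains $B$. By Lemma 9(d), $B$ then lies in every set that separates $A$ and $C$. Apply (E4) to an inclusion-minimal separating set, using the initial set $I(A)$.

It follows that $(I(\mathbf K)\setminus\mathbf K)\cup\mathbf L$ is initial. But no initial set splits a block.

(c) Suppose there is a chordless cycle of length at least four. Let $B$ be its last node in a topological order of $\mathcal G$, with neighbors $A$ and $C$ on the cycle. By (a), $A\perp C\mid I(\mathbf K)$. Lemma 9(d) makes $B$ an ancestor of $A$ or $C$, a contradiction. ∎

**Lemma 13 (Clear or Confound).** *For each treatment $X$, one of the following holds.*

- *(a) Either $X\notin I(Y)$, or some set $I(N,Y)$ clears $X$ through a chain in which $\mathbf K_1,\dots,\mathbf K_r$ are blocks and $\mathbf F_j=I(\mathbf K_{j-1}\cup\mathbf K_j)$.*
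- *(b) Some compatible DAG contains $X\to Y$ and $X\leftarrow U\to Y$, where $U$ is unobserved and has no other edges. In this DAG, every parent of $X$ is a parent of $Y$.*

**Proof.** Suppose (a) fails. Then $X\preceq Y$. Also $X\sim Y$, since otherwise Lemma 12(a) gives (a) with $N=X$ and $r=0$.

**Construction.** Build a mixed graph $\mathcal G_0$ whose adjacent pairs are the pairs $A\sim B$.

- For $A$ and $B$ in different blocks, use $A\to B$ if $A\preceq B$. Use $A\leftrightarrow B$ if they are incomparable.
- Within each block, orient the edges acyclically and without unshielded colliders, so that $X$ has no parent in its own block. A chordal graph has such an orientation with any prescribed source [25], so Lemma 12(c) permits this.

The graph $\mathcal G_0$ is acyclic, and it contains $X\to Y$.

Form $\mathcal G_1$ by adding $X\leftrightarrow Y$ and, for each edge $A\mathrel{*\!\!\to}X$ of $\mathcal G_0$, the edge $A\mathrel{*\!\!\to}Y$ of the same type. Then $\mathcal G_1$ is acyclic. Every directed edge of $\mathcal G_1$ respects $\preceq$, so every initial set is ancestral in $\mathcal G_1$.

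We will use one property of $\mathcal G_0$ twice.

> **(∗)** Suppose $A\to V$ lies within a block, and $V'\mathrel{*\!\!\to}V$ with $V'\ne A$. Then $V'\sim A$. If $V'\leftrightarrow V$, then $V'\leftrightarrow A$.

If $V'$ is in the block, this holds because the block has no unshielded collider. Otherwise $V\not\preceq V'$, and Lemma 12(b) gives $V'\sim A$. The type of an edge between two blocks depends only on the blocks, which proves (∗).

**Step 1: If $A$ and $B$ are separable, then $\mathcal G_0[I(A,B)]$ has no collider path between them.**

Suppose $A=V_0,\dots,V_m=B$ is a shortest such path. Then $m\ge2$.

An edge within a block is directed, so it can only be an end edge of the path. By symmetry, say it is $V_0\to V_1$. By (∗), either $m=2$ and $A\sim B$, or $V_0\leftrightarrow V_2$ shortens the path. Both are impossible.

So every edge joins two different blocks, and each interior node satisfies $V_j\not\preceq V_{j\pm1}$. Hence $V_j$ is not an ancestor of its neighbors in $\mathcal G$. The same sequence is then a collider path in the MAG of $\mathcal G$, with interior in $I(A,B)$. This contradicts Lemma 12(a).

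**Step 2: The same holds for $\mathcal G_1$.**

All new edges are incident to $Y$. Since $\mathbf W\cup\mathbf X$ is initial, $Y\in I(A,B)$ only if $Y\in\{A,B\}$. So consider a separable pair $N,Y$, and let $\mathbf S=I(N,Y)$. Note that $N\ne X$, $X\in\mathbf S$, and $N\perp Y\mid\mathbf S$.

Suppose $\mathcal G_1[\mathbf S]$ has a collider path from $N$ to $Y$. By Step 1, its last edge is new. Then $\mathcal G_0[\mathbf S\setminus\{Y\}]$ has a collider path from $N$ *into* $X$. To get one, stop at $X$ if the path contains $X$. Otherwise, replace the last edge by the edge into $X$ from which it was copied. Take a shortest such path,
$$N=V_0\mathrel{*\!\!\to}V_1\leftrightarrow\cdots\leftrightarrow V_r=X .$$

Suppose $V_0$ and $V_1$ share a block. Then $V_0\to V_1$, and $r\ge2$ because $X$ has no parent in its block. By (∗), $V_0\leftrightarrow V_2$ shortens the path, which is impossible. Hence $V_1\not\preceq V_0$. For $j\ge2$, the nodes $V_{j-1}$ and $V_j$ are incomparable.

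Let $\mathbf K_0=\{N\}$. For $j\ge1$, let $\mathbf K_j$ be the block of $V_j$, and let $\mathbf F_j=I(V_{j-1},V_j)\subseteq\mathbf S\setminus\{Y\}$. Then (C1) holds. The set
$$\mathbf F_j\setminus\mathbf K_j=I(V_{j-1})\cup\big(I(\mathbf K_j)\setminus\mathbf K_j\big)$$
is initial. For $j\ge2$, so is $\mathbf F_j\setminus\mathbf K_{j-1}$, by symmetry. This is (C2).

By Lemma 12(b), $V_{j-1}\sim B$ for all $B\in\mathbf K_j$. For $j\ge2$, a second application gives $A\sim B$ for all $A\in\mathbf K_{j-1}$ and $B\in\mathbf K_j$. So (C3) and (C4) hold. This chain gives (a), contrary to our assumption.

**Conclusion.** Pairs that are inseparable in $\mathcal G$ are adjacent in $\mathcal G_1$. Every other pair $A,B$ is separated by $I(A,B)$ in both graphs, by Lemma 12(a), Step 2, and Lemma 9(a). By Lemma 9(e), the two graphs have the same separations. The sets in $\mathcal K$ are initial, so $\mathcal G_1$ is compatible.

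Finally, replace each bi-directed edge of $\mathcal G_0$ by an unobserved parent. Make every parent of $X$, observed or not, a parent of $Y$, and add $X\leftarrow U\to Y$. This DAG projects to $\mathcal G_1$, which proves (b). ∎

## C Proof for Section 4.3: All Adjustment Sets

**Proof of Theorem 7.** Fix a compatible $\mathcal G$. Call $\mathbf Z\subseteq\mathbf W$ *good* if $\mathbf Z\cup\mathbf X^*$ is clean. The set $\mathbf Z_0$ is good. By Lemma 10(b), two neighbors are both good or both not good. Let $\mathbf W^*=\mathbf W\cap\operatorname{An}(Y)$.

**Deletion: If $\mathbf Z$ is good and $\mathbf Z\not\subseteq\mathbf W^*$, then $\mathbf Z\setminus\{A\}$ is a neighbor of $\mathbf Z$ for some $A\in\mathbf Z$.**

Let $A$ be the last node of $\mathbf Z\setminus\mathbf W^*$ in a topological order. Since $\mathbf X^*\subseteq\operatorname{An}(Y)$, the node $A$ has no child in $\mathcal G(\mathbf Z\cup\mathbf X^*\cup\{Y\})$.

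Suppose both independencies in the definition of neighbors fail. Then this graph has a collider path from $A$ to $Y$, and one from $A$ to a treatment with interior in $\mathbf Z$. Both paths are bi-directed, because $A$ and $Y$ have no children and no treatment is a parent of a covariate. So a treatment lies in the district of $Y$, a contradiction.

**Addition: If $\mathbf Z$ is good and $A\in\mathbf W^*\setminus\mathbf Z$, then $\mathbf Z\cup\{A\}$ is a neighbor of $\mathbf Z$.**

Suppose not. Then $\mathcal G(\mathbf Z\cup\{A\}\cup\mathbf X^*\cup\{Y\})$ has paths
$$A\mathrel{*\!\!\to}B\leftrightarrow\cdots\leftrightarrow X\qquad\text{and}\qquad A\mathrel{*\!\!\to}B'\leftrightarrow\cdots\leftrightarrow Y$$
for some $X\in\mathbf X^*$, where possibly $B=X$ or $B'=Y$. As an ancestor of $Y$, the node $A$ has a child $B_0$ in this graph. After $A$ is projected out, each of $B$ and $B'$ equals $B_0$ or is joined to it by a bi-directed edge. So $X$ lies in the district of $Y$, which contradicts that $\mathbf Z$ is good.

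**Equivalence.** By the two claims, every good set is joined to $\mathbf W^*$. So the good sets are exactly the sets joined to $\mathbf Z_0$.

Next, $\mathbf Z\cup\mathbf X$ is clean exactly when $\mathbf Z$ is good and $\mathbf X\setminus\mathbf X^*\perp Y\mid\mathbf Z\cup\mathbf X^*$. The forward direction is Lemma 10(c). For the converse, add the members of $\mathbf X\setminus\mathbf X^*$ one at a time, using Lemma 10(b).

By Lemma 10(a), $\mathbf Z$ is therefore an adjustment set in $\mathcal G$ exactly when (iii) holds. Since (iii) does not depend on $\mathcal G$, conditions (i)–(iii) are equivalent.

**Testing.** Delete elements from $\mathbf Z$ by neighbor steps until no further deletion is possible, and call the result $\mathbf Z'$. Obtain $\mathbf Z'_0$ from $\mathbf Z_0$ in the same way. Then enlarge each of $\mathbf Z'$ and $\mathbf Z_0'$ to $\mathbf Z'\cup\mathbf Z'_0$, in any order, testing whether each step joins two neighbors.

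If every step does, then $\mathbf Z$ is joined to $\mathbf Z_0$. Conversely, if $\mathbf Z$ is good, the deletion claim gives $\mathbf Z',\mathbf Z_0'\subseteq\mathbf W^*$, and the addition claim shows that every step succeeds. This takes $O(p^2)$ tests.

The last sentence of the theorem follows from Theorem 5(b). ∎

## D Proof for Section 5: Number of Tests

**Proof of Theorem 8(a).** If R1 Chain applies, case (b) of Lemma 13 cannot occur, since the effect is not identifiable in that DAG. So every treatment is cleared as in case (a).

There are at most $p(p-1)$ exclusions $C\nrightarrow B$. Each needs to be derived once, using at most $p$ statements.

The statements $N\perp Y\mid I(N,Y)$ and those in (C3) each concern a pair $A,B$ given $I(A,B)$. Together with the $k$ tests that determine $\mathbf X^*$, they number at most $p^2$.

A block of treatments has at most $w$ members. So (C4) requires at most $p\,2^{w-1}$ statements per treatment. Summing gives the bound. ∎

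**Proof of Theorem 8(b).** Let $\mathcal G$ be the graph of Example 4. For an ordering $\pi$ of $\mathbf C$, let $\mathcal G_\pi$ be the same graph with the edges inside $\mathbf C$ directed along $\pi$. In every $\mathcal G_\pi$, the pair $N,Y$ is separated by all remaining nodes, and every other non-adjacent pair is separated by $\emptyset$. By Lemma 9(e), $\mathcal G_\pi$ has the same separations as $\mathcal G$.

Form $\mathcal H_\pi$ from $\mathcal G_\pi$ as follows. Keep $C\leftrightarrow X_1$ only for nodes $C$ in odd positions, and keep $C\leftrightarrow X_2$ only for nodes in even positions. Then add $X_1\leftrightarrow Y$. The result respects the ordering. It contains both $X_1\to Y$ and $X_1\leftrightarrow Y$, so the joint effect is not identifiable in it [20].

**Independencies.** Deleting edges preserves separations. Adding $X_1\leftrightarrow Y$ then changes no separation, by Lemma 9(e). Indeed, pairs that omit $Y$ are separable only if a set omitting $Y$ separates them, and such separations are unaffected. The only node not adjacent to $Y$ is $N$. It remains separated from $Y$ by all other nodes, because it neither lies in the district of $Y$ nor has a child there. Thus every true independence holds in every $\mathcal H_\pi$.

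**Dependencies.** A true dependence between sets given $\mathbf R$ implies a true dependence $V\not\perp V'\mid\mathbf R$ between two of their members. We show that the latter fails in $\mathcal H_\pi$ for at most a fraction $1/n$ of the orderings.

A *route* from a node to $X_a$, for $a\in\{1,2\}$, is a path into $X_a$ that has its interior in $\mathbf C$ and is open given $\mathbf R$.

*Routes from $C\in\mathbf C\setminus\mathbf R$.* A route exists unless $\mathbf R\cap\mathbf C$ is exactly the set of predecessors of $C$. To see this, we may assume that $C\leftrightarrow X_a$ is absent.

- If $\mathbf R$ contains a node of $\mathbf C$ later than $C$, use $C\to C^+\leftrightarrow X_a$, where $C^+$ immediately follows $C$.
- Otherwise, let $C'$ be the last predecessor of $C$ outside $\mathbf R$. Use $C\leftarrow C'\leftrightarrow X_a$ if that edge is present. If it is not, then $C'$ has the same parity as $C$. Its immediate successor $C''$ then precedes $C$ and lies in $\mathbf R$, and we use $C\leftarrow C'\to C''\leftrightarrow X_a$.

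*Routes from $M\notin\mathbf R$, when $\mathbf R$ meets $\mathbf C\cup\{Y\}$.* A route exists unless $\mathbf R\cap\mathbf C$ consists of just the first node of $\pi$. Outside this exception, the first two nodes are ancestors of $\mathbf R$, and one of them gives $M\to C\leftrightarrow X_a$.

Each exception fixes the position of one node, so it occurs for at most a fraction $1/n$ of the orderings. We now treat the pairs that can be non-adjacent in $\mathcal H_\pi$, using at most one route for each.

- **$C$ and $X_a$.** Use the route from $C$.
- **$M$ and $X_a$.** Dependence in $\mathcal G$ requires $\mathbf R$ to meet $\mathbf C\cup\{Y\}$. Use the route from $M$.
- **$N$ and $V\in\mathbf C\cup\{M,X_1\}$.** Dependence in $\mathcal G$ requires $\mathbf R$ to meet $\{X_2,Y\}$. If $V=M$, it also requires $\mathbf R$ to meet $\mathbf C\cup\{Y\}$. Join $N\to X_2$ to the edge $X_1\to X_2$ or to the route from $V$ to $X_2$.
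- **$N$ and $Y$.** If $X_2\notin\mathbf R$, use $N\to X_2\to Y$. Otherwise, dependence requires some $V\in\mathbf C\cup\{M,X_1\}$ outside $\mathbf R$. Choose $V=M$ only if there is no other choice, in which case $\mathbf C\subseteq\mathbf R$. Extend the path of the previous case by $V\to Y$.

Thus each statement on the list fails for at most a fraction $1/n$ of the orderings. A list of fewer than $n$ statements therefore holds entirely in some $\mathcal H_\pi$. ∎
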